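# Dimension-Free Logarithmic Regret for Neural Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning a neural ranker from clicks bound the number of mis-ordered pairs over $T$ rounds by $O(\tilde d\log^2T)$, where $\tilde d$ is the effective dimension of the neural tangent kernel. This dimension can grow almost linearly with $T$, which makes the bound vacuous. We remove it. We give a first-order algorithm whose regret, for fixed depth and list length, is $O(S^2\log T/(p^*\Delta^4))$. Here $S$ is the kernel norm of the relevance function, $\Delta$ is the preference gap, and $p^*$ is the probability of receiving feedback on a pair. The algorithm knows neither $\Delta$ nor $p^*$, and the queries may be any fixed sequence. A lower bound matches this rate in $S$, $\Delta$, $p^*$ and $T$ simultaneously. A variant attains the smaller of this rate and $O((S^2+\tilde d\log T)/(p^*\Delta^2))$, so it also improves the earlier bound when $\tilde d$ is small.

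## 1 Introduction

Neural scoring functions are attractive for online learning to rank (OL2R) because they represent a very large class of relevance functions. The available theory charges for the size of that class. Jia and Wang (2022) proved that an online RankNet mis-orders $O(\tilde d\log^2T/(p^*\Delta^2))$ pairs, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK). For ReLU networks on the sphere in $\mathbb R^d$, the known bound on $\tilde d$ is about $T^{(d-1)/d}$ (Kassraie and Krause, 2022). If the smallest eigenvalue of the NTK matrix is bounded below, then $\tilde d\log T=\Omega(T)$, however simple the relevance function is.

It is natural to ask for a bound that depends only on the norm $S$ of the relevance function. The usual analysis of stochastic gradient descent gives one: with step size $\eta$, the excess loss is of order $S^2/\eta+\eta T$. The second term comes from accumulated click noise and limits that analysis to $\sqrt T$. Ranking adds a further difficulty, because the noisy model itself decides which documents are compared next.

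In this work, we avoid the term $\eta T$. We randomize the RankNet step so that an idealized version of the learner preserves a Gaussian distribution centered at the true parameter. We rank and learn with opposite perturbations, so that the choice of comparisons preserves this distribution too. We then prove that the stationary learner is exponentially unlikely to make many errors, and pass to the actual learner at a one-time cost of order $S^2/\eta$.

This gives logarithmic regret with no dependence on dimension (Theorem 1). The guarantee combines with a sharper dimension-dependent bound (Theorem 2), and it is optimal for fixed depth and list length (Theorem 3).

## 2 Related Work

**Online learning to rank.** Jia et al. (2021) analyzed pairwise regret for linear rankers, and Jia and Wang (2022) extended the analysis to neural rankers. Jia and Wang (2022b) obtained the same regret at lower computational cost. To our knowledge, these are the best existing bounds for this problem. Guarantees for neural dueling bandits also involve an effective dimension (Verma et al., 2025; Wang et al., 2026). Deb et al. (2024) observed that such bounds for neural bandits can be linear in $T$.

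**Learning with a margin and noisy labels.** Ben-David et al. (2009) bound the excess mistakes under bounded label noise by the Littlestone dimension times $\log T$. For two-document lists with full feedback, their method gives a dimension-free logarithmic bound, but it enumerates $T^{O(S^2/\Delta^2)}$ experts. Fast rates for stochastic gradient methods under a margin condition are known for i.i.d. inputs (Pillaud-Vivien et al., 2018). Our algorithm runs in polynomial time on arbitrary query sequences, with comparisons determined by its own rankings.

**Markov chains driven by comparisons.** Our update is a form of Barker's (1965) acceptance rule. The idea of correcting a rating update to obtain a known invariant distribution comes from Brinkhuis and Maris (2009) and Bolsinova et al. (2022); the latter also correct for adaptive matchmaking. We further borrow Gaussian splitting (Rasines and Young, 2023), fixed random offsets to a network (He et al., 2020), and per-example coordinates (Freund and Schapire, 1999). Our contribution is the regret guarantee built from these tools.

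## 3 Method

### 3.1 Problem Setting

At round $t\le T$, the learner receives $V_t\le V$ documents with unit feature vectors $x_i^t\in\mathbb R^d$ and displays them in some order. The features and the relevance function $h$ are fixed in advance. We assume $T,V\ge2$ and write

$$n=TV,\qquad \sigma(c)=\frac1{1+e^{-c}},\qquad \mu_{ij}=\sigma\big(h(x_i^t)-h(x_j^t)\big).$$

The round index is dropped when it is clear. The letters $C,C_0,c_0$ denote positive absolute constants.

A pair with $i$ displayed above $j$ is *mis-ordered* if $\mu_{ij}<1/2$. The regret $R_T$ is the expected total number of mis-ordered pairs, that is, the cumulative Kendall tau distance. We write $R_T^{\rm adj}$ for the same count restricted to adjacent positions.

As in Jia and Wang (2022), clicks are converted into preferences on disjoint pairs of positions. Our learner chooses the family $D_t$ of pairs to be $\{(1,2),(3,4),\dots\}$ or $\{(2,3),(4,5),\dots\}$ by a fair coin.

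**Assumption 1.** Preferences are observed on a random set $\Omega_t\subseteq D_t$. Given the history and the learner's randomness so far, the law of $\Omega_t$ depends only on $t$, the displayed list and $D_t$. Each pair of $D_t$ is observed with probability at least $p^*$. Given also $\Omega_t$, the outcomes are independent, and $i$ is preferred to $j$ with probability $\mu_{ij}$.

Jia and Wang let $p^*$ be the probability that the whole list is examined, and their proof treats such a list as supplying every pair of $D_t$. Under that convention, their $p^*$ is admissible here.

Let $H$ be the NTK matrix of all documents (Appendix A), and let $\mathbf h$ be the vector of their relevances.

**Assumption 2.** $2\mathbf h\mathbf h^\top\preceq S^2H$ for a known $S\ge1$.

For invertible $H$, this is the condition $2\mathbf h^\top H^{-1}\mathbf h\le S^2$ of Jia and Wang. It holds for every $T$ if $h$ has kernel norm at most $S/\sqrt2$. We need no lower bound on the eigenvalues of $H$ and no distributional assumption on the features.

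A round is *$\Delta$-separated* if $|\mu_{ij}-1/2|\ge\Delta$ for all $i\ne j$. Let $T_\Delta$ be the number of rounds that are not. The minimum-gap setting of earlier work is the case $T_\Delta=0$.

### 3.2 Online Neural Ranking with Randomized Updates

**Neural Ranking Model.** We use a fully connected network of depth $L\ge2$ and width $m$,

$$f(x;\theta)=\sqrt m\,W_L\,\mathrm{relu}(W_{L-1}\cdots\mathrm{relu}(W_1x)),\qquad\theta\in\mathbb R^p.$$

The entries of $\theta_0$ are independent $N(0,2/m)$. Put $g(x)=\nabla_\theta f(x;\theta_0)/\sqrt m$, $g_i=g(x_i^t)$ and $g_{ij}=g_i-g_j$. Also put $\Gamma_T=\log\det(I+H)$, which is $O(\tilde d\log n)$ for any fixed regularization parameter in the definition of $\tilde d$.

**Lemma 1.** If $m\ge C_0L^{18}n^7\log^3(Ln)$, then with probability at least $1-n^{-2}$, $\theta_0$ is *regular* in the following sense.

(a) $\|g_{ij}\|^2+2\le7L$ for all pairs.

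(b) For all documents $x$ and all $\theta$ with $m\|\theta-\theta_0\|^2\le T$,
$$|f(x;\theta)-f(x;\theta_0)-\sqrt m\langle\theta-\theta_0,g(x)\rangle|\le\epsilon:=(2n)^{-1/2}.$$

(c) There are $w^*$ and $r=(r_i^t)$ with $h(x_i^t)=\langle w^*,g(x_i^t)\rangle+r_i^t$ and $\|w^*\|^2+\|r\|^2\le S^2/2$.

(d) $\log\det\big(I+\frac12\sum_{t,i}g(x_i^t)g(x_i^t)^\top\big)\le\Gamma_T+1$.

**Result Ranking Strategy.** Each document receives two scores. The scores $\alpha_i$ determine the list, and the scores $\beta_i$ determine the update. The learner works at a resolution $a$, which it halves after seeing too many nearly tied pairs.

**Algorithm 1.** For epochs $k=0,1,\dots$, set

$$a=a_k=\frac{2^{-k}}V,\qquad \eta=\eta_k=\frac{a^2}{56L\log n},\qquad B=B_k=\frac{432S^2}{\eta a^2}.$$

Reset $\theta\leftarrow\theta_0$ and draw $\rho\sim N(0,\frac\eta2I_p)$. In each round of the epoch:

1. Draw independent $\xi\sim N(0,\frac\eta2I_p)$ and $\nu,\nu'\sim N(0,\eta I_{V_t})$. With $\bar f_i=f(x_i^t;\theta)-f(x_i^t;\theta_0)$, set
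$$\alpha_i=\bar f_i+\langle\rho+\xi,g_i\rangle+\nu_i,\qquad \beta_i=\bar f_i+\langle\rho-\xi,g_i\rangle+\nu_i'.$$
2. Display the documents by decreasing $\alpha_i$, draw $D_t$, and collect the preferences.
3. Set $\delta\leftarrow0$ and process the observed pairs from top to bottom. For a pair with winner $i$ and loser $j$, let $c_{ij}=\beta_i-\beta_j+\langle\delta,g_{ij}\rangle$. Set $\delta\leftarrow\delta+\eta g_{ij}$ with probability
$$\sigma\big(-c_{ij}-\tfrac\eta2(\|g_{ij}\|^2+2)\big).$$
4. Set $\theta\leftarrow\theta+\delta/(2\sqrt m)$.
5. Let $\hat\mu_{ij}=\sigma(\alpha_i-\alpha_j)$. Call an observed pair a *near tie* if $|\hat\mu_{ij}-1/2|<2a$. End the epoch if it has produced more than $2B$ near ties.

A round costs $O(V)$ forward and backward passes and one sort. No covariance matrix or past data is stored. The following lemma takes the place of the usual confidence interval.

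**Lemma 2 (Number of inaccurate predictions).** Fix a regular $\theta_0$. Run one epoch from any fixed round until round $T$, ignoring its stopping rule. With probability at least $1-n^{-5}$, for every $b\in\{a,2a,4a,\dots\}$, at most $B(a/b)^2$ observed pairs satisfy $|\hat\mu_{ij}-\mu_{ij}|\ge2b$.

Both lemmas are proved in Appendix B.

## 4 Regret Analysis

For the upper bounds, Assumptions 1 and 2 hold and $m$ is as in Lemma 1. For $i$ displayed above $j$, let $\Delta_{ij}=(1/2-\mu_{ij})_+$. Let $Z$ be the sum of $\Delta_{ij}$ over the observed pairs of all $\Delta$-separated rounds.

**Lemma 3.** For $0<\Delta\le1/V$,

$$R_T\le\frac{6V}{p^*\Delta}\mathbb EZ+V^2T_\Delta,\qquad R_T^{\rm adj}\le\frac2{p^*\Delta}\mathbb EZ+VT_\Delta.$$

**Theorem 1.** Simultaneously for all $0<\Delta\le1/V$, Algorithm 1 satisfies

$$R_T\le\frac{CV}{p^*}\left(\frac{LS^2\log(TV)}{\Delta^4}+VT_\Delta\right).$$

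The same bound without the leading factor $V$ holds for $R_T^{\rm adj}$.

*Proof sketch.* Lemma 2 and the limit on near ties show that epoch $k$ contributes $O(a_kB_k)$ to $Z$. Once $4a_k\le\Delta$, a near tie in a separated round is itself an inaccurate prediction. The first such epoch with $B_k\ge VT_\Delta$ therefore never ends. Lemma 3 converts the resulting geometric sum into regret. The full proof is in Appendix C.

**Remark 1.** With minimum gap $\Delta_{\min}$, take $\Delta=\min\{\Delta_{\min},1/V\}$, so that $T_\Delta=0$. If $|h|\le1$ and $V=\max_tV_t$, then $4\Delta_{\min}(V-1)\le2$, and hence $\Delta=\Delta_{\min}$.

When $\tilde d$ is small, a dimension-dependent bound can be better. We obtain both by inserting rounds of Bayesian logistic regression, analyzed as in Kakade et al. (2005).

**Algorithm 2.** A *Bayesian round* uses the posterior of $w$ given the earlier Bayesian rounds, under the prior $N(0,I_p)$ and preference probabilities $\sigma(\langle w,g_{ij}\rangle)$. Say that $i$ beats $j$ if the posterior mean of this probability is at least $1/2$. Build the list by inserting each document just before the first one it beats, or last if there is none. Every document then beats its successor. Let

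$$J=\log\det\Big(I+\tfrac14\sum g_{ij}g_{ij}^\top\Big),$$

where the sum is over the pairs observed in Bayesian rounds so far. Run Algorithm 1, but before each epoch $k$, play Bayesian rounds as long as $J<S^2/\eta_k$.

**Theorem 2.** If $0<\Delta\le1/V$ and $T_\Delta=0$, Algorithm 2 satisfies

$$R_T\le\frac{CV}{p^*\Delta^2}\min\left\{S^2+\Gamma_T,\ \frac{LS^2\log(TV)}{\Delta^2}\right\}.$$

The first term saves a factor $\log T$ over Jia and Wang (2022), and the second removes $\tilde d$. Unlike Algorithm 1, Algorithm 2 requires posterior integrals.

**Theorem 3.** Let $L\ge2$, $S\ge1$, $0<p^*\le1$, $0<\Delta\le\min\{1/4,\,2^{-L/2}S/13\}$ and $T\ge(S^2/(p^*\Delta^4))^2$. For every algorithm, there is an instance satisfying Assumptions 1 and 2, with $V_t=2$, $d=O(T)$, $T_\Delta=0$ and $H\succeq2^{-L}I/3$, on which

$$R_T=R_T^{\rm adj}\ge c_0\,2^{-L}\,\frac{S^2\log T}{p^*\Delta^4}.$$

**Remark 2.** Fix the depth and leave the input dimension unrestricted. In the range covered by both Theorems 1 and 3, the minimax value of $R_T^{\rm adj}$ is $\Theta(S^2\log T/(p^*\Delta^4))$ for every $V$. The same holds for $R_T$ when $V$ is bounded. On the instances of Theorem 3, $\Gamma_T=\Omega(T)$, so the earlier bound is vacuous while Theorem 1 is tight.

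## 5 Conclusion

A first-order learner can achieve logarithmic pairwise regret that depends on the norm of the relevance function and on no notion of dimension. Our upper and lower bounds on Kendall regret still differ by a factor $V$ and in their dependence on depth. The analysis uses a query sequence fixed in advance, gradients taken at initialization, and width polynomial in $T$. Relaxing these conditions and evaluating the method experimentally remain open.

## Appendix A. Notation

Documents are counted with multiplicity, so there are at most $n$. Let $\tilde H^{(1)}=\Sigma^{(1)}$ be their Gram matrix. For $X\sim N(0,\Sigma^{(l)})$, with positive parts and indicators taken entrywise, define

$$\Sigma^{(l+1)}=2\mathbb E[X_+X_+^\top],\qquad\dot\Sigma^{(l+1)}=2\mathbb E[1_{X>0}1_{X>0}^\top],$$
$$\tilde H^{(l+1)}=\tilde H^{(l)}\circ\dot\Sigma^{(l+1)}+\Sigma^{(l+1)}.$$

Put $\tilde H=\tilde H^{(L)}$ and $H=(\tilde H+\Sigma^{(L)})/2$. The diagonal entries of $\tilde H$ equal $L$.

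A second-moment matrix dominates the outer product of the mean, so $\dot\Sigma^{(l)}\succeq\frac12\mathbf 1\mathbf 1^\top$. The Schur product theorem then gives

$$H\preceq\tilde H\preceq2H,\qquad H\succeq2^{-L}\Sigma^{(1)}.\tag{1}$$

## Appendix B. Proofs of lemmas in Section 3

### B.1 Proof of Lemma 1

We use two published results, written in our scaling.

**Lemma 4** (Arora et al., 2019, Theorem 3.1). For two documents $x,x'$ and $\varepsilon,\delta_0\in(0,1)$, if $m\ge CL^6\varepsilon^{-4}\log(L/\delta_0)$, then $|\langle g(x),g(x')\rangle-\tilde H_{xx'}|\le L\varepsilon$ with probability at least $1-\delta_0$.

Their weights are ours multiplied by $\sqrt{m/2}$, and by homogeneity their gradient equals $g$.

**Lemma 5** (Cao and Gu, 2019, Lemma 4.1). Let $\tau\le c_0L^{-6}\log^{-3/2}m$. With probability at least $1-CnL^2e^{-c_0m\tau^{2/3}L}$, the left side of Lemma 1(b) is at most $C\tau^{4/3}L^3\sqrt{m\log m}$ for all documents and all $\|\theta-\theta_0\|\le\tau$.

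Their last layer has variance $1/m$. Rescaling that layer changes the error by a factor $\sqrt2$.

*Proof of Lemma 1.* Take $\tau=\sqrt{T/m}$ in Lemma 5. The error is at most $CL^3T^{2/3}m^{-1/6}\sqrt{\log m}\le\epsilon$, which proves (b).

Let $G$ have columns $g(x_i^t)$, and let $K=G^\top G$. Lemma 4 with $\varepsilon=n^{-3/2}/L$ and $\delta_0=n^{-4}/2$ gives $\|K-\tilde H\|_F\le n^{-1/2}$. For large $C_0$, both lemmas apply and their total failure probability is at most $n^{-2}$. In particular $\|g_i\|^2\le L+1$, which gives (a).

By (1), $K+I\succeq H\succeq2\mathbf h\mathbf h^\top/S^2$. Set $r=(K+I)^{-1}\mathbf h$ and $w^*=Gr$. Then $G^\top w^*+r=\mathbf h$ and

$$\|w^*\|^2+\|r\|^2=\mathbf h^\top(K+I)^{-1}\mathbf h\le S^2/2,$$

which is (c). Finally, concavity of $\log\det$ and (1) give (d):

$$\log\det(I+K/2)\le\log\det(I+\tilde H/2)+\tfrac12\sqrt n\,\|K-\tilde H\|_F\le\Gamma_T+1.\qquad\blacksquare$$

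### B.2 Proof of Lemma 2

We first analyze a single comparison.

**Lemma 6.** Let $\pi=N(u^*,\eta I)$, $z\ne0$, $s=\eta\|z\|^2$ and $\mu=\sigma(\langle u^*,z\rangle)$. Write $c=\langle u,z\rangle$. Let $P$ be the Markov kernel that moves $u$

- to $u+\eta z$ with probability $\mu\,\sigma(-c-s/2)$,
- to $u-\eta z$ with probability $(1-\mu)\,\sigma(c-s/2)$,

and otherwise stays at $u$. Suppose $0<b\le1$ and $s\le b^2/(8\log n)$. Put $M(u)=\exp\big(\frac{b^2}{36}1\{\sigma(c)\ge\mu+b\}\big)$. Then every $F\ge0$ satisfies

$$\|M\cdot PF\|_{L^2(\pi)}\le(1+1/n)\|F\|_{L^2(\pi)}.$$

*Proof.* The kernel is reversible with respect to $\pi$, because

$$\frac{P(u,u+\eta z)}{P(u+\eta z,u)}=\frac{\mu\,\sigma(-c-s/2)}{(1-\mu)\,\sigma(c+s/2)}=e^{\langle u^*,z\rangle-c-s/2}=\frac{\pi(u+\eta z)}{\pi(u)}.$$

We next find a positive function $U$ with

$$M^2\,PU\le(1+1/n)\,U.\tag{2}$$

If $\mu+b\ge1$, then $M=1$ and we take $U=1$. Otherwise, define $c_1$ by $\sigma(c_1)=\mu+b$, and set

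$$\Phi(u)=e^{b(c-c_1)/(2s)},\qquad U=1+\Phi.$$

Write the move as $\zeta\eta z$ with $\zeta\in\{-1,0,1\}$. It multiplies $\Phi$ by $e^{b\zeta/2}$. Since $\sigma(-c-s/2)\le1-\sigma(c-s/2)$, we have $\mathbb E\zeta\le\mu-\sigma(c-s/2)$.

If $c\ge c_1-b$, this is at most $-b+(b+s/2)/4\le-b/2$, because $\sigma$ is $1/4$-Lipschitz. Hoeffding's lemma then gives $P\Phi\le e^{-b^2/8}\Phi$. There are three cases.

- If $c\ge c_1$, then $\Phi\ge1$, so $PU/U\le1-\frac12(1-e^{-b^2/8})\le e^{-b^2/18}=M^{-2}$.
- If $c_1-b\le c<c_1$, then $M=1$ and $PU\le U$.
- If $c<c_1-b$, then $M=1$ and $\Phi\le e^{-b^2/(2s)}\le n^{-4}$, so $PU\le1+2n^{-4}$.

This proves (2). We conclude by the Schur test. Cauchy–Schwarz gives $(PF)^2\le(PU)\,P(F^2/U)$. Applying (2), reversibility, and (2) again with $M\ge1$, we obtain

$$\begin{aligned}\int M^2(PF)^2d\pi&\le(1+\tfrac1n)\int U\,P(F^2/U)\,d\pi\\&=(1+\tfrac1n)\int\frac{PU}UF^2d\pi\le(1+\tfrac1n)^2\int F^2d\pi.\qquad\blacksquare\end{aligned}$$

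*Proof of Lemma 2.* Let $\omega=\sqrt m(\theta-\theta_0)$ at the start of a round. Let $\chi_i$ be the error $\bar f_i-\langle\omega,g_i\rangle$, clipped to $[-\epsilon,\epsilon]$. We analyze the *clipped process*, in which $\bar f_i$ is replaced by $\langle\omega,g_i\rangle+\chi_i$, and denote its law by $\mathbb P$. Step 5 shows that it agrees with Algorithm 1 with high probability. Only thresholds $b\le1/2$ need be considered.

**Step 1: an exactly linear model.** Let $w=\rho+\omega$. In $\mathbb R^p\times\mathbb R^{V_t}$, with $e_i$ the standard basis of the second block, define

$$v=(w+\xi,\ \chi+\nu),\quad u=(w-\xi,\ \chi+\nu'),\quad u^*=(w^*,r^t),\quad\psi_i=(g_i,e_i).$$

Then $\alpha_i=\langle v,\psi_i\rangle$, $\beta_i=\langle u,\psi_i\rangle$ and $h(x_i^t)=\langle u^*,\psi_i\rangle$. For $z_{ij}=\psi_i-\psi_j$, Lemma 1(a) gives

$$s_{ij}:=\eta\|z_{ij}\|^2=\eta(\|g_{ij}\|^2+2)\le a^2/(8\log n).\tag{3}$$

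Whenever the algorithm adds $\eta g_{ij}$ to $\delta$, add $\eta z_{ij}$ to $u$. The pairs of a round are disjoint, so $c_{ij}=\langle u,z_{ij}\rangle$ for the current $u$. Each observed pair therefore applies the kernel of Lemma 6 to $u$. The first block of $(u+v)/2$ is $w$ before these moves. Afterwards it is $w^+=w+\delta/2$, the next value of $w$.

**Step 2: a stationary process.** Define a law $\mathbb Q$ by changing only the means of some Gaussian draws. Under $\mathbb Q$, the vector $\rho$ has mean $w^*$, and $\nu,\nu'$ have conditional mean $r^t-\chi$. The second blocks of $u$ and $v$ are then fresh $N(r^t,\eta I)$ vectors. Hence $w$ is a Markov chain started from $\pi_0=N(w^*,\frac\eta2I_p)$.

Orient each pair with $i$ above $j$, using $c_{ji}=-c_{ij}$. Let $N_t$ count the observed pairs of round $t$ with $\sigma(c_{ij})\ge\mu_{ij}+b$. Define

$$\mathcal K_tF(w)=\mathbb E_{\mathbb Q}\big[e^{b^2N_t/36}F(w^+)\mid w\big].$$

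Suppose $w\sim\pi_0$. At the start of the round, $u$ and $v$ are jointly Gaussian and uncorrelated. They are thus independent, each with law $\pi=N(u^*,\eta I)$. The list is a function of $v$. By Assumption 1, $u$ still has law $\pi$ given $(v,D_t,\Omega_t)$.

This conditioning fixes the kernels $P_1,\dots,P_q$ and multipliers $M_1,\dots,M_q$ of the $q\le V/2$ observed pairs. Write $F_v(u)$ for $F$ evaluated at the first block of $(u+v)/2$. For $F,F'\ge0$, Lemma 6 and Cauchy–Schwarz give

$$\begin{aligned}\langle F',\mathcal K_tF\rangle_{\pi_0}&=\mathbb E\,\langle F'_v,\ M_1P_1\cdots M_qP_qF_v\rangle_\pi\\&\le(1+1/n)^{V/2}\,\mathbb E\big[\|F'_v\|_\pi\|F_v\|_\pi\big]\\&\le(1+1/n)^{V/2}\|F'\|_{\pi_0}\|F\|_{\pi_0}.\end{aligned}$$

Let $t_0$ be the first round and $N=\sum_tN_t$. Multiplying these operator bounds yields

$$\mathbb E_{\mathbb Q}e^{b^2N/36}=\langle1,\mathcal K_{t_0}\cdots\mathcal K_T1\rangle_{\pi_0}\le(1+1/n)^{n/2}\le2.\tag{4}$$

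**Step 3: change of measure.** Shifting a Gaussian with covariance $\lambda I$ by a vector $y$ gives a likelihood ratio with second moment $e^{\|y\|^2/\lambda}$. The density $d\mathbb P/d\mathbb Q$ is a product of such conditional ratios: one for $\rho$, and two per round. Since $\|r^t-\chi\|^2\le2\|r^t\|^2+2V\epsilon^2$ always, successive conditioning gives

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\exp\Big(\frac{2\|w^*\|^2+4\|r\|^2+4n\epsilon^2}\eta\Big)\le e^{4S^2/\eta}.$$

By Cauchy–Schwarz, Markov's inequality and (4),

$$\mathbb P\Big(N\ge\frac{216S^2}{\eta b^2}\Big)\le e^{2S^2/\eta}\big(2e^{-6S^2/\eta}\big)^{1/2}=\sqrt2\,e^{-S^2/\eta}.$$

Replacing $z$ by $-z$ leaves the kernel unchanged, so the same bound holds for pairs with $\sigma(c_{ij})\le\mu_{ij}-b$. There are at most $1/a$ thresholds. Outside an event of probability at most $3a^{-1}e^{-1/\eta}\le n^{-6}$, all of them satisfy

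$$\#\{\text{observed pairs}:|\sigma(c_{ij})-\mu_{ij}|\ge b\}\le B(a/b)^2.\tag{5}$$

**Step 4: comparing the two scores.** For each fixed round and pair, the variables

$$(\alpha_i-\alpha_j)-(\beta_i-\beta_j)\qquad\text{and}\qquad\langle\rho-\xi,g_{ij}\rangle+\nu_i'-\nu_j'$$

are centered Gaussian under $\mathbb P$, with variances $2s_{ij}$ and $s_{ij}$. By (3), each exceeds $2a$ in absolute value with probability at most $2n^{-8}$. There are at most $n^2$ such variables, so all are bounded by $2a$ except with probability $2n^{-6}$.

Also $|\langle\delta,g_{ij}\rangle|\le7L\eta V/2\le a$ at all times. Thus $|\hat\mu_{ij}-\sigma(c_{ij})|\le3a/4\le b$, and (5) gives the claimed counts for the clipped process.

**Step 5: clipping is inactive.** Except with probability $n^{-7}$, no update with $c_{ij}>8\log n$ is accepted, where $i$ is the winner. Together with Step 4, this implies that every accepted update has

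$$\langle\omega,g_{ij}\rangle\le8\log n+2\epsilon+3a\le11\log n.$$

In one round, $\|\omega\|^2$ therefore grows by

$$\langle\omega,\delta\rangle+\tfrac14\|\delta\|^2\le\tfrac{11}2V\eta\log n+\tfrac7{16}LV^2\eta^2\le1.$$

Hence $\|\omega\|^2\le T$ throughout. By Lemma 1(b), no error is clipped, so the clipped process coincides with Algorithm 1 run on the same randomness. The total failure probability is at most $4n^{-6}\le n^{-5}$. $\blacksquare$

## Appendix C. Proofs of lemmas and theorems in Section 4

### C.1 Proof of Lemma 3

In a separated round, let $o_l$ be the true rank of the document at position $l$, with rank 1 the best. The number of better documents below position $l$ is at most

$$o_l-\min_{l'\ge l}o_{l'}\le\sum_j(o_j-o_{j+1})_+.$$

Documents of consecutive true ranks differ in relevance by at least $4\Delta$. An adjacent mis-ordered pair whose ranks differ by $\ell$ therefore has

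$$\Delta_{ij}\ge\tfrac12\tanh(2\Delta\ell)\ge\Delta\ell/3,$$

where we used concavity and $\Delta\ell\le1$. The round thus has at most $(3V/\Delta)\sum\Delta_{ij}$ mis-ordered pairs, the sum being over adjacent pairs. At most $\Delta^{-1}\sum\Delta_{ij}$ of them are adjacent.

Given the list, each adjacent pair is observed with probability at least $p^*/2$. Each non-separated round contributes at most $V^2$ to $R_T$ and $V$ to $R_T^{\rm adj}$. Taking expectations proves both bounds. $\blacksquare$

### C.2 Proof of Theorem 1

Apply Lemma 2 conditionally at the start of each epoch. There are at most $T$ epochs. With probability at least $1-2n^{-2}$, $\theta_0$ is regular and the counts of Lemma 2 hold in all of them. Work on this event.

Consider an observed mis-ordered pair in epoch $k$, with $i$ above $j$. Since $\hat\mu_{ij}\ge1/2$, its prediction error is at least $\Delta_{ij}$.

- A pair with $\Delta_{ij}<2a$ is either a near tie or has error at least $2a$. There are at most $(2B+V)+B\le4B$ such pairs, so they contribute at most $8aB$ to $Z$.
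- For $b\in\{a,2a,\dots\}$, at most $B(a/b)^2$ pairs have $\Delta_{ij}\in[2b,4b)$. Together they contribute at most $\sum_b4bB(a/b)^2=8aB$.

Hence

$$\text{epoch }k\text{ contributes at most }16a_kB_k\text{ to }Z.\tag{6}$$

Let $k^*$ be the least $k$ with $4a_k\le\Delta$ and $B_k\ge VT_\Delta$. In that epoch, a near tie in a separated round has error at least $\Delta-2a\ge2a$, so there are at most $B$ of them. The other rounds contain at most $VT_\Delta\le B$ near ties. Epoch $k^*$ therefore never ends.

Since $a_kB_k$ grows by a factor 8 per epoch, (6) gives $Z\le5\Delta B_{k^*}$. We have $k^*\ge1$, because $4a_0>\Delta$. By minimality, either $a_{k^*}>\Delta/8$ or $B_{k^*}<16VT_\Delta$. Thus

$$B_{k^*}\le C\big(LS^2\Delta^{-4}\log n+VT_\Delta\big).$$

Finally, $Z\le n$ always, so the failure event adds at most 1 to $\mathbb EZ$. Lemma 3 completes the proof. $\blacksquare$

### C.3 Proof of Theorem 2

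Irregular initializations add at most 1 to $\mathbb EZ$, so fix a regular $\theta_0$. Let $J_T$ be the final value of $J$, and let $k^*$ be as above. Since $T_\Delta=0$, we have $a_{k^*}>\Delta/8$.

**The size of $J_T$.** The pairs of a round are disjoint, and $g_{ij}g_{ij}^\top\preceq2g_ig_i^\top+2g_jg_j^\top$. Lemma 1(d) therefore gives $J_T\le\Gamma_T+1$.

One round raises $J$ by at most $\sum\|g_{ij}\|^2/4\le VL\le1/\eta_0$. Except with probability $n^{-4}$, Lemma 2 holds in all epochs. Then epoch $k^*$ never ends, and $J_T\le2S^2/\eta_{k^*}$. Since $J_T\le nL$ always,

$$\mathbb EJ_T\le\min\{\Gamma_T+1,\ CLS^2\Delta^{-2}\log n\}.\tag{7}$$

**The epochs.** Epoch $k$ starts only if $S^2/\eta_k\le J_T$. On the event just described, (6) bounds its contribution to $Z$ by $CS^2/(\eta_k\Delta)$. These terms grow geometrically. All epochs together therefore contribute at most $C\,\mathbb EJ_T/\Delta+1$ to $\mathbb EZ$.

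**The Bayesian rounds.** Given the past and $\Omega_t$, let $\mathsf P_t$ be the true law of the outcomes and $\bar{\mathsf P}_t$ their posterior predictive law. Put $\kappa_t=\mathrm{KL}(\mathsf P_t\|\bar{\mathsf P}_t)$.

Suppose $q$ observed pairs are mis-ordered, and let $Z_t$ be their contribution to $Z$. Then $q\le Z_t/\Delta$ and $q\le V\le1/\Delta$. Over these pairs, let

$$Y=\sum\big(1\{i\text{ is preferred to }j\}-\mu_{ij}\big).$$

We have $|Y|\le q$. Under $\mathsf P_t$, $Y$ has mean zero and variance at most $q/4$. Under $\bar{\mathsf P}_t$, its mean is at least $Z_t$, because every document beats its successor. Now use

$$\bar{\mathsf P}_t-\mathsf P_t=\big(\sqrt{\bar{\mathsf P}_t}-\sqrt{\mathsf P_t}\big)^2+2\sqrt{\mathsf P_t}\big(\sqrt{\bar{\mathsf P}_t}-\sqrt{\mathsf P_t}\big)$$

and the Hellinger bound $\sum(\sqrt{\bar{\mathsf P}_t}-\sqrt{\mathsf P_t})^2\le\kappa_t$. Cauchy–Schwarz gives

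$$Z_t\le q\kappa_t+\sqrt{q\kappa_t}\le\frac{\kappa_t}\Delta+\frac{Z_t}2+\frac{\kappa_t}{2\Delta}.$$

Hence $Z_t\le3\kappa_t/\Delta$.

Let $y_t$ denote the outcomes, $\mathcal L(w)$ the total logistic loss of the Bayesian rounds, and $A$ the matrix with $\log\det A=J_T$ in Algorithm 2. Then $\nabla^2\mathcal L\preceq A-I$. The Gibbs variational inequality with test measure $N(w^*,A^{-1})$ gives, on every sample path,

$$-\sum_t\log\bar{\mathsf P}_t(y_t)=-\log\mathbb E_{w\sim N(0,I)}e^{-\mathcal L(w)}\le\mathcal L(w^*)+\tfrac12\|w^*\|^2+\tfrac12J_T.$$

On each observed pair, the conditional expected loss of $w^*$ exceeds that of the true model by at most $(r_i^t-r_j^t)^2/8$. These terms sum to at most $\|r\|^2/4$. Therefore $\mathbb E\sum_t\kappa_t\le S^2/4+\mathbb EJ_T/2$.

Altogether, $\mathbb EZ\le C(S^2+\mathbb EJ_T)/\Delta$. Equation (7) and Lemma 3 finish the proof. $\blacksquare$

### C.4 Proof of Theorem 3

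The construction uses the trade-off between false alarms and detection delay familiar from change-point detection (Lorden, 1971). Put $\gamma=\log\frac{1+2\Delta}{1-2\Delta}\le4.4\Delta$ and

$$N_1=\Big\lfloor\frac{S^2}{150\cdot2^L\Delta^2}\Big\rfloor,\qquad N_2=\lceil T^{1/3}\rceil,\qquad N_3=\Big\lfloor\frac{\log N_2}{18p^*\Delta^2}\Big\rfloor.$$

The hypotheses give $N_1,N_3\ge1$. Since $N_2\log N_2\le3\sqrt T$, they also give $N_1N_2N_3\le T$.

**The instances.** There are $N_1$ blocks of $N_2$ queries. Query $(j,l)$, the $l$-th query of block $j$, is presented $N_3$ times. Any remaining rounds use a dummy query $(0,0)$. When query $(j,l)$ appears at round $t$, its documents are

$$x_\pm^t=\big(\pm(e_0+e_{j,l})+e'_{t,\pm}\big)/\sqrt3,$$

where all the vectors $e,e'$ are orthonormal. If the pair belongs to $D_t$, it is observed independently with probability $p^*$. The Gram matrix dominates $I/3$, so $H\succeq2^{-L}I/3$ by (1).

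Independently for each block, let $l_j=0$ with probability $1/2$, and otherwise let $l_j$ be uniform on $\{1,\dots,N_2\}$. Define

$$h(x)=\langle\vartheta,x\rangle,\qquad\vartheta=\frac{\sqrt3\,\gamma}2\Big(e_0-2\sum_{j:\,l_j\ne0}e_{j,l_j}\Big).$$

The document $x_+^t$ is preferred with probability $1/2-\Delta$ on the queries $(j,l_j)$, and with probability $1/2+\Delta$ on all others. Thus $T_\Delta=0$. Moreover,

$$2\|\vartheta\|^2\le\tfrac32\gamma^2(1+4N_1)\le150\Delta^2N_1\le2^{-L}S^2.$$

Since $\mathbf h\mathbf h^\top\preceq\|\vartheta\|^2\Sigma^{(1)}$, Assumption 2 follows from (1).

**The regret of one block.** Fix $j$ and condition on the indices of the other blocks. Let $\mathbb P_l$ be the law of the interaction when $l_j=l$. Let $E_l$ be the event that $x_-^t$ is displayed first in at least half of the rounds of query $(j,l)$.

The feedback laws under $\mathbb P_l$ and $\mathbb P_0$ differ only in those rounds. The chain rule gives

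$$\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le N_3p^*\cdot2\Delta\gamma\le\tfrac12\log N_2.$$

If $\mathbb P_l(E_l)\ge1/2$, data processing bounds this divergence below by $\frac12\log(1/\mathbb P_0(E_l))-\log2$. Thus, for every $l\ge1$, either $\mathbb P_l(E_l^c)\ge1/2$ or $\mathbb P_0(E_l)\ge1/(4N_2)$. The regret of block $j$, averaged over $l_j$, is therefore at least

$$\frac{N_3}2\sum_{l=1}^{N_2}\Big(\frac{\mathbb P_0(E_l)}2+\frac{\mathbb P_l(E_l^c)}{2N_2}\Big)\ge\frac{N_3}{16}.$$

Summing over blocks, some instance has regret at least

$$\frac{N_1N_3}{16}\ge c_0\,2^{-L}\,\frac{S^2\log T}{p^*\Delta^4}.\qquad\blacksquare$$
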